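# Convergence of the iterates of proximal algorithms for a class of abstract convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the abstract proximal point algorithm of Bednarczuk, Lorenz and Tran for nonconvex functions on a Hilbert space. When a minimizer exists, the iterates converge weakly unless the proximal weights tend to zero. They converge strongly unless the weights have a finite limit. In finite dimension they have finite length whenever the weights stay away from zero. Among conditions on the lower and upper limits of the weights, all three are optimal. We also obtain sharp rates, treat the forward-backward algorithm, and answer a question of those authors by showing that the weak limit need not be a minimizer.

## 1 Introduction

The purpose of this paper is to determine when the iterates of a proximal algorithm for abstract convex functions converge.

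A function on a Hilbert space $X$ is $\Phi_{lsc}^{\mathbb R}$-convex if it is a supremum of functions
$$\phi(y)=-a\|y\|^2+\langle u,y\rangle+c,\qquad a,c\in\mathbb R,\ u\in X.$$
These are exactly the lower semicontinuous (lsc) functions that have one such minorant [16, Proposition 6.3]. Bednarczuk, Lorenz and Tran [4] introduced a proximal point algorithm for this class. It generates points $x_n$ together with weights $\alpha_n$, which we take to be positive.

Their main result [4, Theorem 4.4] assumes that $S=\operatorname{argmin}f$ is nonempty. It shows that $f(x_n)\to\min f$, that $\alpha_n\|x_n-x^*\|^2$ converges for $x^*\in S$, and that $\sum\alpha_n\|x_{n+1}-x_n\|^2<\infty$. It gives convergence of $(x_n)$ only when $\sum\alpha_n^{-1/2}<\infty$, which forces $\operatorname{dom}f$ to be a single point (Remark 3.7). After the theorem, the authors leave open whether weak cluster points lie in $S$ when $\inf\alpha_n>0$.

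Put $\underline\alpha=\liminf\alpha_n$ and $\overline\alpha=\limsup\alpha_n$. For $S\ne\emptyset$, Theorems 3.5 and 3.6 determine what these two numbers guarantee.

| Property of $(x_n)$ | Guaranteed exactly when |
|---|---|
| weak convergence | $\overline\alpha>0$ |
| strong convergence | $\underline\alpha<\overline\alpha$ or $\overline\alpha=\infty$ |
| weak convergence to a point of $S$ | $\underline\alpha<\overline\alpha$ or $\overline\alpha=\infty$ |
| finite length in finite dimension | $\underline\alpha>0$ |

We assume no monotonicity of the weights, no weak lower semicontinuity and no Kurdyka–Łojasiewicz inequality.

### 1.1 Background and state of the art

Proximal methods based on abstract convexity were also developed by Díaz Millán and Ugon [10] and by Oikonomidis, Laude and Patrinos [14]. The closest later result that we know is due to Bednarczuk and Tran [5, Theorem 3.3]. They prove convergence of a primal-dual variant in finite dimension, when the weights stay above a threshold and $\alpha_{n+1}-\alpha_n\to0$.

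For convex functions, weak convergence of the proximal point algorithm follows from Opial's lemma [15]. Güler [12] showed that strong convergence can fail, and simpler examples are given in [1, 3]. Combettes and Vũ [7] extended Opial's argument to convergent sequences of metrics. Their criterion requires the weak cluster points to lie in the target set, which may be false for $S$ in our setting. The exact convex rate for the function values is due to Taylor, Hendrickx and Glineur [17].

Convex proximal sequences are self-contracted, meaning that $\|x_m-x_l\|\le\|x_n-x_l\|$ for $n\le m\le l$. Building on Manselli and Pucci [13], Daniilidis, David, Durand-Cartagena and Lemenant [8] proved that bounded sequences of this kind in $\mathbb R^d$ have finite length. Further algorithms are treated in [6], and small additive relaxations of the inequality in [9, 11]. Our iterates satisfy the inequality only up to the factor $\sqrt{\alpha_n/\alpha_m}$, which can be large and can oscillate. Theorem 3.3 extends the length estimate to this situation, with the optimal dependence on the weights.

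### 1.2 Notation

Throughout, $X$ is a real Hilbert space, $\mathbb N=\{0,1,\dots\}$ and $t_+=\max\{t,0\}$. Weak convergence is denoted by $\rightharpoonup$. Given points $x_n$ and weights $\alpha_n$, we write
$$s_n=x_{n+1}-x_n,\qquad q_n(y)=\alpha_n\|y-x_n\|^2 .$$
The length of $(x_n)$ is $\sum\|s_n\|$.

### 1.3 Outline

Section 2 recalls the algorithm. Section 3 contains the auxiliary results and the main theorems. Section 4 deals with the forward-backward algorithm, and Section 5 gives the examples that prove optimality.

## 2 $\Phi_{lsc}^{\mathbb R}$-Subdifferentials and the Proximal Step

We identify $\phi$ with the pair $(a,u)$. For $x\in\operatorname{dom}f$, the subdifferential $\partial_{lsc}^{\mathbb R}f(x)$ consists of all $\phi$ such that $f(y)-f(x)\ge\phi(y)-\phi(x)$ for every $y\in X$. For $\gamma>0$, the duality map of [4] is
$$J_\gamma(x)=\{(a,(\tfrac1\gamma+2a)x):2\gamma a\ge-1\},$$
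and the algorithm is $x_{n+1}\in(J_\gamma+\partial_{lsc}^{\mathbb R}f)^{-1}J_\gamma(x_n)$.

As in the proofs of [4, Proposition 4.3 and Theorem 4.4], this means that there are $\phi_n=(a_n,u_n)\in J_\gamma(x_n)$ with $\phi_n-\phi_{n+1}\in\partial_{lsc}^{\mathbb R}f(x_{n+1})$. The weights are $\alpha_n=\frac1{2\gamma}+a_n$. If some $\alpha_n$ vanishes, then $x_{n+1}$ is a minimizer [4, Theorem 4.4(i)]. We consider the remaining case.

**Definition 2.1.** Let $f:X\to(-\infty,+\infty]$ be proper and $\Phi_{lsc}^{\mathbb R}$-convex. A *run* for $f$ is a sequence $(x_n,\alpha_n)_{n\in\mathbb N}$ in $\operatorname{dom}f\times(0,\infty)$ such that
$$(\alpha_n-\alpha_{n+1},\ 2\alpha_nx_n-2\alpha_{n+1}x_{n+1})\in\partial_{lsc}^{\mathbb R}f(x_{n+1})\qquad(n\in\mathbb N).\tag{1}$$

The pair in (1) represents $q_{n+1}-q_n$ up to a constant. Hence (1) says that, for all $y\in X$,
$$\begin{aligned}f(y)-f(x_{n+1})&\ge q_{n+1}(y)-q_n(y)+\alpha_n\|s_n\|^2\\&=-2\alpha_n\langle s_n,y-x_{n+1}\rangle-(\alpha_n-\alpha_{n+1})\|y-x_{n+1}\|^2 .\end{aligned}\tag{2}$$

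**Remark 2.2.** Both here and in [4], the weight produced by one step must be the one used in the next. Let $f(0)=0$, $f(1)=1$ and $f=+\infty$ elsewhere on $\mathbb R$. The point $1$ minimizes $f+2(\cdot-1)^2$, so unrelated proximal steps could stay there forever.

**Example 2.3.** Let $f(y)=(1-\|y\|)^2$. For $x\neq0$, the inequality $2\|y\|\le\|x\|+\|y\|^2/\|x\|$ gives $(\|x\|^{-1}-1,0)\in\partial_{lsc}^{\mathbb R}f(x)$. Take $0<\|x_0\|<1$, $\alpha_0>0$ and $c=\alpha_0\|x_0\|$. Then $\alpha_{n+1}=c(\alpha_n+1)/(c+1)$ and $x_n=\alpha_0x_0/\alpha_n$ define a run. Its weights decrease strictly to $c>0$.

## 3 $\Phi_{lsc}^{\mathbb R}$-Proximal Point Algorithm

### 3.1 Auxiliary Convergence Results

The first lemma compares two subsequences, as Opial's lemma does. It needs no target set, because it also records the norm lost in the weak limit.

**Lemma 3.1.** Let $(x_n)$ be bounded in $X$, and let $\alpha_n>0$ with $\overline\alpha>0$. Suppose that
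$$q_{n+1}(x_l)\le q_n(x_l)+\varepsilon_n\qquad(l>n),\tag{3}$$
where $\varepsilon_n\ge0$ and $\sum\varepsilon_n<\infty$. Then $(x_n)$ converges weakly. If $(\alpha_n)$ has no finite limit, then $(x_n)$ converges strongly.

*Proof.* Call $(z,r,\alpha)$ a limit triple if, along some subsequence, $x_n\rightharpoonup z$, $\|x_n-z\|\to r$ and $\alpha_n\to\alpha\in[0,\infty]$. Every subsequence has a further subsequence of this kind. Along it, $\|x-x_l\|^2\to\|x-z\|^2+r^2$ for each $x\in X$. By (3), the nonnegative numbers
$$Q_n=\alpha_n(\|x_n-z\|^2+r^2)$$
satisfy $Q_{n+1}\le Q_n+\varepsilon_n$. So the whole sequence $(Q_n)$ has a finite limit.

Fix a limit triple with $\alpha=\overline\alpha$. Let $(z',r',\alpha')$ be any limit triple, with associated sequence $(Q_n')$, and put $\Delta=\|z-z'\|^2+r^2+r'^2$.

If $\alpha=\infty$, boundedness of $Q_n'$ along the first subsequence gives $\Delta=0$. If $\alpha<\infty$, we compute the limits of $Q_n$ and $Q_n'$ along both subsequences and obtain
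$$2\alpha r^2=\alpha'\Delta,\qquad 2\alpha'r'^2=\alpha\Delta .\tag{4}$$
For $\alpha'=0$ this again gives $\Delta=0$. For $\alpha'>0$, multiplying the two equations gives $\Delta=2rr'$, that is, $\|z-z'\|^2+(r-r')^2=0$.

In all cases $z'=z$ and $r'=r$. Thus $x_n\rightharpoonup z$ and $\|x_n-z\|\to r$. If $r>0$, then $\Delta=2r^2>0$, so $\alpha<\infty$ and (4) gives $\alpha'=\alpha$. In that case $(\alpha_n)$ has a finite limit. ∎

The next lemma is reduced, by adding a coordinate, to a discrete form of the length estimate for $\lambda$-curves [9, Theorem 3.5]. The argument after (5) follows [8, 9].

**Lemma 3.2.** Let $p_0,\dots,p_N\in\mathbb R^d$ lie in a set of diameter $D$, and let $\tau_0\le\dots\le\tau_N$. Suppose that
$$\|p_m-p_l\|\le\|p_n-p_l\|+\tau_m-\tau_n\qquad(n\le m\le l).$$
Then $\sum_{n<N}\|p_{n+1}-p_n\|\le K_d(D+\tau_N-\tau_0)$, where $K_d$ depends only on $d$.

*Proof.* Put $\lambda=\frac1{2(d+2)}$ and $z_n=(p_n,\tau_n/\lambda)\in\mathbb R^{d+1}$. For $n\le m\le l$ we have $0\le\tau_l-\tau_m\le\tau_l-\tau_n$, and therefore
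$$\|z_m-z_l\|\le\|z_n-z_l\|+\tau_m-\tau_n\le\|z_n-z_l\|+\lambda\|z_m-z_n\|.\tag{5}$$

Fix $n$ with $z_{n+1}\ne z_n$. The triangle inequality and (5) with $m=n+1$ give $\|z_l-z_n\|\ge\frac13\|z_{n+1}-z_n\|$ for $l>n$. Let $e_l=(z_l-z_n)/\|z_l-z_n\|$. Squaring (5) gives $\langle e_m,e_l\rangle\ge-\lambda$.

Let $w$ be the point of least norm in the convex hull of the $e_l$. By Carathéodory's theorem, $w$ is a convex combination of at most $d+2$ of them, so $\|w\|^2\ge\frac1{d+2}-\lambda=\lambda$. Minimality gives $\langle w/\|w\|,e_l\rangle\ge\|w\|\ge\sqrt\lambda$ for all $l>n$.

Let $\mathcal N$ be a fixed finite $\frac{\sqrt\lambda}2$-net of the unit sphere. Some $\xi\in\mathcal N$ then satisfies
$$\langle\xi,z_l-z_n\rangle\ge\tfrac{\sqrt\lambda}6\|z_{n+1}-z_n\|\qquad(l>n).$$
Every term of $W_n=\sum_{\xi\in\mathcal N}\min_{l\ge n}\langle\xi,z_l\rangle$ is nondecreasing in $n$. Hence $W_{n+1}-W_n\ge\frac{\sqrt\lambda}6\|z_{n+1}-z_n\|$ for all $n<N$. Since $W_N-W_0\le|\mathcal N|(D+\tau_N-\tau_0)/\lambda$, we can take $K_d=6|\mathcal N|\lambda^{-3/2}$. ∎

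To handle arbitrary weights, we invert about the last point. This makes the weights monotone.

**Theorem 3.3.** Let $x_0,\dots,x_N\in\mathbb R^d$ and $\alpha_0,\dots,\alpha_N>0$ satisfy
$$\alpha_m\|x_m-x_l\|^2\le\alpha_n\|x_n-x_l\|^2\qquad(n\le m\le l).\tag{6}$$
Then, with $C_d=72K_d+36$,
$$\sum_{n<N}\|s_n\|\le C_d\,\|x_0-x_N\|\sqrt{\frac{\alpha_0}{\min_n\alpha_n}} .$$

*Proof.* We may assume $x_N=0$. By (6), $E_n=\alpha_n\|x_n\|^2$ is nonincreasing. The case $E_0=0$ is trivial, so let $E_0>0$. Put $\rho_0=\sqrt{E_0/\min_n\alpha_n}$, so that $\|x_n\|\le\rho_0$ for all $n$. For $j\in\mathbb N$ define
$$\rho_j=2^{-j}\rho_0,\qquad I_j=\{n:\rho_j/2<\|x_n\|\le\rho_j\}.$$
Say that the step $s_k$ has level $j$ if $\max\{\|x_k\|,\|x_{k+1}\|\}\in(\rho_j/2,\rho_j]$. Every nonzero step has a level. We fix $j$ with $I_j\neq\emptyset$ and bound the total length of the steps of level $j$.

For $x_n\ne0$ let $p_n=\rho_j^2x_n/\|x_n\|^2$ and $\sigma_n=\frac12\log(E_0/E_n)$. The sequence $(\sigma_n)$ is nondecreasing, and
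$$\|p_m-p_l\|=\frac{\rho_j^2\|x_m-x_l\|}{\|x_m\|\|x_l\|}.\tag{7}$$
For nonzero points, (6) therefore becomes
$$\|p_m-p_l\|\le e^{\sigma_m-\sigma_n}\|p_n-p_l\|\qquad(n\le m\le l).\tag{8}$$
We shall also use the following consequence of $1-e^{-\sigma}\le\sigma$:
$$0\le a\le D,\quad a\le e^\sigma b,\quad\sigma\ge0\quad\Longrightarrow\quad a\le b+D\sigma.\tag{9}$$

For $n\in I_j$ we have $\|p_n\|<2\rho_j$ and $E_n>4^{-j-1}E_0$, whence $0\le\sigma_n\le j+1$. By (8) and (9), Lemma 3.2 applies to $(p_n)_{n\in I_j}$ with $D=4\rho_j$ and $\tau_n=4\rho_j\sigma_n$. For consecutive elements $n<l$ of $I_j$, put
$$\Delta_n=\|p_n-p_l\|+2\rho_j(\sigma_l-\sigma_n).$$
Summing over these pairs, we get
$$\sum\Delta_n\le4K_d(j+2)\rho_j+2(j+1)\rho_j.\tag{10}$$

Take such a pair and an index $m\in[n,l]$ with $\|x_m\|\le\rho_j$. Then $x_m\ne0$, because $E_m\ge E_l>0$. By (7) and (8),
$$\|x_m-x_l\|\le\|p_m-p_l\|\le e^{\sigma_l-\sigma_n}\|p_n-p_l\|.$$
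Also $\|x_m-x_l\|\le2\rho_j$, so (9) gives $\|x_m-x_l\|\le\Delta_n$. Consequently $\|s_{l-1}\|\le\Delta_n$ if $s_{l-1}$ has level $j$, and $\|s_n\|\le2\Delta_n$ if $s_n$ has level $j$.

This covers every step of level $j$, except possibly the step ending at $\min I_j$ and the step starting at $\max I_j$. If these have level $j$, each has length at most $2\rho_j$. By (10), the steps of level $j$ have total length at most
$$4\rho_j+3\sum\Delta_n\le(12K_d+6)(j+2)\rho_j.$$
The result follows from $\sum_j(j+2)2^{-j}=6$. ∎

We now combine these facts in a form that covers both algorithms.

**Theorem 3.4.** Let $h:X\to(-\infty,+\infty]$ be proper and lsc, and put $S=\operatorname{argmin}h$. Let $x_n\in\operatorname{dom}h$, $\alpha_n>0$ and $\theta\in[0,1)$ satisfy
$$h(y)-h(x_{n+1})\ge q_{n+1}(y)-q_n(y)-\theta\alpha_{n+1}\|s_n\|^2\qquad(y\in X,\ n\in\mathbb N).\tag{11}$$

(i) The values $h(x_n)$ decrease to $\inf h$. If $S\ne\emptyset$, then $h(x_n)-\min h=o(1/n)$.

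(ii) If $(\alpha_n)$ has no finite limit, then $h$ has exactly one minimizer, and $(x_n)$ converges strongly to it.

(iii) Let $(\alpha_n)$ have a finite positive limit. If $h$ has a bounded minimizing sequence, then $(x_n)$ converges weakly. Otherwise $\|x_n\|\to\infty$.

(iv) If $\theta=0$, $X=\mathbb R^d$ and $S\ne\emptyset$, then for every $N$,
$$\sum_{n<N}\|s_n\|\le C_d\operatorname{dist}(x_0,S)\sqrt{\frac{\alpha_0}{\min_{n\le N}\alpha_n}} .\tag{12}$$

*Proof.* Write $h_n=h(x_n)$ and $\kappa=\theta/(1-\theta)$. Taking $y=x_n$ in (11) gives $h_n-h_{n+1}\ge(1-\theta)\alpha_{n+1}\|s_n\|^2$. We insert this in (11) and sum. For $k<m$ and $y\in\operatorname{dom}h$, we obtain
$$q_m(y)+\sum_{j=k+1}^m(h_j-h(y))\le q_k(y)+\kappa(h_k-h_m).\tag{13}$$

(i) By (13) and monotonicity, $(m+\kappa)(h_m-h(y))\le q_0(y)+\kappa(h_0-h(y))$. Hence $h_m\to\inf h$. For $y\in S$, (13) shows that the nonincreasing sequence $h_n-\min h$ is summable, so it is $o(1/n)$.

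(ii) and (iii). We first show that $\inf h$ is finite and $(x_n)$ is bounded. In (ii), the weights cannot be nonincreasing, so $\alpha_{k+1}>\alpha_k$ for some $k$. Then (11) bounds $h$ from below by a coercive quadratic function, and both claims follow.

In (iii), if there is no bounded minimizing sequence, then $\|x_n\|\to\infty$ by (i). Otherwise let $(y_j)$ be one. Inequality (11) with $n=0$ shows that $\inf h$ is finite. Given $m\geq1$, choose $j$ with $m(h(y_j)-\inf h)\le1$. By (13),
$$q_m(y_j)\le q_0(y_j)+\kappa(h_0-\inf h)+1.$$
Since $\inf\alpha_m>0$, the sequence $(x_m)$ is bounded.

In both cases, (13) with $m=k+1$ and $y=x_l$ gives (3), with the summable errors $\varepsilon_k=\kappa(h_k-h_{k+1})$. Lemma 3.1 proves (iii). In case (ii) it gives a strong limit $z$, and $z\in S$ because $h$ is lsc. For any $x^*\in S$ we have $q_{n+1}(x^*)\le q_n(x^*)+\varepsilon_n$, so $\alpha_n\|x_n-x^*\|^2$ has a finite limit. If $x^*\ne z$, then $(\alpha_n)$ would have a finite limit too. Thus $S=\{z\}$.

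(iv) Here $\kappa=0$, so (13) gives $q_m(y)\le q_n(y)$ whenever $n\le m$ and $h(y)\le h_m$. For $x^*\in S$, the points $x_0,\dots,x_N,x^*$ with weights $\alpha_0,\dots,\alpha_N,\alpha_N$ therefore satisfy (6). Apply Theorem 3.3 and take the infimum over $x^*$. ∎

### 3.2 Convergence of the $\Phi_{lsc}^{\mathbb R}$-Proximal Point Algorithm

The following theorem is the main result.

**Theorem 3.5.** Let $f$ be proper and $\Phi_{lsc}^{\mathbb R}$-convex, let $S=\operatorname{argmin}f$, and let $(x_n,\alpha_n)$ be a run for $f$. Then $f(x_n)$ decreases to $\inf f$, and the following hold.

(i) If $(\alpha_n)$ has no finite limit, then $f$ has exactly one minimizer, and $(x_n)$ converges strongly to it.

(ii) Let $(\alpha_n)$ have a finite positive limit. If $f$ has a bounded minimizing sequence, then $(x_n)$ converges weakly. Otherwise $\|x_n\|\to\infty$. The weak limit lies in $S$ if $f$ is weakly sequentially lsc, in particular if $\dim X<\infty$.

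Suppose now that $S\ne\emptyset$, and put $R=\operatorname{dist}(x_0,S)$.

(iii) If $X=\mathbb R^d$, then (12) holds. In particular, $(x_n)$ has finite length when $\underline\alpha>0$.

(iv) We have $\sum n\alpha_n\|s_n\|^2\le\alpha_0R^2$. The error $f(x_n)-\min f$ is $o(1/n)$ and is at most $\alpha_0R^2/n$ for $n\ge1$. If $(\alpha_k-\alpha_0)/k$ is nondecreasing for $1\le k\le n$, for instance if the sequence $(\alpha_k)$ is convex, then
$$f(x_n)-\min f\le\frac{\alpha_0^2R^2}{n(\alpha_0+\alpha_n)}.\tag{14}$$

*Proof.* Inequality (2) implies (11) with $h=f$ and $\theta=0$. Theorem 3.4 gives the first assertion, (i)–(iii) and the rate $o(1/n)$.

Put $e_k=f(x_k)-\min f$. By (13), $\sum_{k\ge1}e_k\le\alpha_0R^2$, so $ne_n\le\alpha_0R^2$. This is the classical telescoping argument of [12]. Taking $y=x_n$ in (2) gives
$$e_n-e_{n+1}\ge(\alpha_n+\alpha_{n+1})\|s_n\|^2.\tag{15}$$
Since $\sum_n n(e_n-e_{n+1})=\sum_{k\ge1}e_k$, the bound on $\sum n\alpha_n\|s_n\|^2$ follows.

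It remains to prove (14). Its hypothesis is equivalent to
$$(k+1)\alpha_k-k\alpha_{k+1}\le\alpha_0\qquad(0\le k<n).\tag{16}$$
Fix $x^*\in S$ and define
$$r_k=\|x_k-x^*\|,\qquad T_k=ke_k+\alpha_kr_k^2,\qquad G(r)=\alpha_0\big(r_0^2-(r_0-r)_+^2\big).$$
We show by induction that $T_k\le G(r_k)$ for $k\le n$. Equality holds for $k=0$.

Assume the claim for some $k<n$. Write $r=r_{k+1}$ and $\delta=r_k-r$, so that $|\delta|\le\|s_k\|$. Inequality (2) with $y=x^*$ gives
$$e_{k+1}\le\alpha_kr_k^2-\alpha_{k+1}r^2-\alpha_k\delta^2=2\alpha_k\delta r+(\alpha_k-\alpha_{k+1})r^2.\tag{17}$$
Combining this with $k$ times (15) at index $k$, we get
$$T_{k+1}\le G(r_k)-W\delta^2,\qquad W=(k+1)\alpha_k+k\alpha_{k+1}.\tag{18}$$

Suppose that $T_{k+1}>G(r)$. Then $G(r)<G(r_k)$, so $\delta>0$ and $P=r_0-r>0$. By (17) and (16),
$$\alpha_0(2Pr+r^2)=G(r)<T_{k+1}\le2(k+1)\alpha_k\delta r+\alpha_0r^2.$$
Hence $\alpha_0P<(k+1)\alpha_k\delta$. Now consider
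$$G(r_k)-G(r)=\alpha_0\big(P^2-(P-\delta)_+^2\big).$$
If $P\le\delta$, this is at most $\alpha_0P\delta\le W\delta^2$. If $P>\delta$, it is at most $(2(k+1)\alpha_k-\alpha_0)\delta^2$, which is at most $W\delta^2$ by (16). In either case (18) gives $T_{k+1}\le G(r)$, a contradiction.

Therefore
$$ne_n\le\max_{r\ge0}\big(G(r)-\alpha_nr^2\big)=\frac{\alpha_0^2r_0^2}{\alpha_0+\alpha_n}.$$
Taking the infimum over $x^*\in S$ proves (14). ∎

**Theorem 3.6.** Fix $0\le A\le B\le\infty$. Consider all runs with $\underline\alpha=A$ and $\overline\alpha=B$, in all Hilbert spaces and for all proper $\Phi_{lsc}^{\mathbb R}$-convex functions that have a minimizer.

(i) All these runs converge weakly if and only if $B>0$.

(ii) All of them converge strongly if and only if $A<B$ or $B=\infty$. The same condition is necessary and sufficient for all of them to converge weakly to a minimizer.

(iii) All those in finite-dimensional spaces have finite length if and only if $A>0$.

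*Proof.* Sufficiency follows from Theorem 3.5. For necessity, Example 5.3 treats $A=B=0$, Example 5.1 treats $0<A=B<\infty$, and Example 5.4 treats $0=A<B$. ∎

**Remark 3.7.**

1. Let $S\ne\emptyset$ and let $y\ne y'$ lie in $\operatorname{dom}f$. By (13), $\alpha_n\|y-y'\|^2\le2q_n(y)+2q_n(y')=O(n)$. So the condition $\sum\alpha_n^{-1/2}<\infty$ of [4] fails. By Theorem 3.5(iv) and the Cauchy–Schwarz inequality, the weaker condition $\sum_{n\ge1}1/(n\alpha_n)<\infty$ already gives finite length in every Hilbert space.
2. For constant weights $\alpha_n=1/(2\gamma)$, the bound (14) is the exact convex rate $R^2/(4\gamma n)$ of [17]. Examples 5.5 and 5.6 show that (12) is sharp up to the constant $C_d$ and that (14) is attained.
3. Theorem 3.6 classifies the pairs $(\underline\alpha,\overline\alpha)$. It does not assert that every individual weight sequence in an unfavourable class admits a counterexample.

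## 4 $\Phi_{lsc}^{\mathbb R}$-Forward-Backward Algorithm

Let $f$ be proper and $\Phi_{lsc}^{\mathbb R}$-convex, and let $g:X\to\mathbb R$ have an $L$-Lipschitz gradient. The forward-backward algorithm of [4] starts at $x_0\in\operatorname{dom}f$, selects $\psi_n=(a_n^g,u_n^g)\in\partial_{lsc}^{\mathbb R}g(x_n)$, and requires
$$(\alpha_n-\alpha_{n+1},\ 2\alpha_nx_n-2\alpha_{n+1}x_{n+1})-\psi_n\in\partial_{lsc}^{\mathbb R}f(x_{n+1}).\tag{19}$$
Convergence of the values is proved in [4, Theorem 5.5] under the condition $\alpha_n>a_n^g+L/2$. That condition is covered by $\theta=0$ below.

**Theorem 4.1.** Let (19) hold with $\alpha_n>0$. Suppose that there is $\theta\in[0,1)$ with
$$\alpha_n+\theta\alpha_{n+1}\ge a_n^g+\tfrac L2\qquad(n\in\mathbb N).$$
Then assertions (i)–(iv) of Theorem 3.4 hold for $h=f+g$.

*Proof.* The point $x_n$ minimizes $g-\psi_n$, so the gradient of this function vanishes there. The descent lemma [2, Lemma 2.64] gives, for all $y$,
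$$(g-\psi_n)(x_{n+1})\le(g-\psi_n)(y)+(a_n^g+\tfrac L2)\|s_n\|^2.$$
By (19), inequality (2) holds with $f+\psi_n$ in place of $f$. Adding the two inequalities recovers the estimate of [4, Proposition 5.4]:
$$h(y)-h(x_{n+1})\ge q_{n+1}(y)-q_n(y)+(\alpha_n-a_n^g-\tfrac L2)\|s_n\|^2.$$
This implies (11). ∎

The value $\theta=1$ cannot be allowed. For $f=0$, $g=\frac L2\|\cdot\|^2$, $a_n^g=0$ and $\alpha_n=L/4$, the iteration is $x_{n+1}=-x_n$.

## 5 Examples

We begin with the question left open in [4].

**Example 5.1 (the weak limit need not be a minimizer).** There are a proper lsc convex function $\varphi$ on $\ell^2$ and a sequence
$$z_{n+1}=\operatorname{argmin}\big(\varphi+\tfrac12\|\cdot-z_n\|^2\big)$$
that converges weakly, but not strongly, to a minimizer of $\varphi$ (see [3], and also [1, 12]). We may assume that $z_0\in\operatorname{dom}\varphi$, that the limit is $0$ and that $\varphi(0)=0$. Then $\|z_n\|$ decreases to some $r>0$.

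For $\alpha,\varepsilon>0$, define on $\ell^2\times\mathbb R$
$$f(z,t)=2\alpha\varphi(z)+\varepsilon\,(r^2-\|z\|^2-t^2)_+ .$$
The second term is nonnegative and vanishes at $x_n=(z_n,0)$. Since $z_n-z_{n+1}$ is a convex subgradient of $\varphi$ at $z_{n+1}$, inequality (2) holds with $\alpha_n\equiv\alpha$. We have $\min f=f(0,r)=0$. However, $x_n\rightharpoonup(0,0)$ and $f(0,0)=\varepsilon r^2>0$. Note that $f+\varepsilon\|\cdot\|^2$ is convex and that $\varepsilon$ can be arbitrarily small.

The next two examples construct the iterates first and then interpolate a function, an idea familiar from performance estimation [17]. Given points $x_n$, weights $\alpha_n>0$ and values $v_n>0$, put
$$m_n(y)=v_{n+1}+q_{n+1}(y)-q_n(y)+\alpha_n\|s_n\|^2.$$

**Lemma 5.2.** Suppose that $m_n(x_l)\le v_l$ for all $n,l\in\mathbb N$. Then $f=\max\{0,\sup_nm_n\}$ is proper and $\Phi_{lsc}^{\mathbb R}$-convex, and $(x_n,\alpha_n)$ is a run for $f$.

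*Proof.* The function $f$ is a supremum of elementary functions, and $f(x_l)\le v_l$. Since $m_n(x_{n+1})=v_{n+1}$, we have $f(x_{n+1})=v_{n+1}$. Thus $f\ge m_n$ is inequality (2). ∎

Below we identify $\mathbb R^2$ with $\mathbb C$.

**Example 5.3 (divergence with arbitrarily slowly vanishing weights).** Let $\varepsilon_n\to0$ be given. We construct a finite coercive function on $\mathbb R^2$ and a run with $\varepsilon_n\le\alpha_n\to0$ whose cluster set is the unit circle.

Let $\Gamma:[0,\infty)\to\mathbb C$ be the unit-speed parametrization of the spiral $u\mapsto(1+e^{-u})e^{\mathrm iu}$, $u\ge0$. Its curvature is bounded, so $\|\Gamma''\|\le K$ for some $K\ge2$. The function $\|\Gamma\|$ has a continuous negative derivative. Let $c(t)\in(0,1]$ be the minimum of the absolute value of this derivative on $[0,t+2]$. Then
$$\|\Gamma(t')-\Gamma(t'')\|\ge c(t)\min\{|t'-t''|,1\}\qquad(0\le t'\le t+1,\ t''\ge0).\tag{20}$$
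Put $M=6K/c^2$, which is nondecreasing and at least $12$, and put $\Lambda(t)=\exp(-\int_0^tM)$.

For $j\in\mathbb N$ choose integers $n_j>j$ such that $\varepsilon_n\le\Lambda(j+2)$ for $n\ge n_j$. Choose a positive, nonincreasing, $\frac12$-Lipschitz function $H$ with $H\le1/M$ and $H(j)\le1/(2n_j)$. Linear interpolation of sufficiently small values at the integers gives such a function. Starting from $t_0=0$, define
$$\ell_n=H(t_n),\qquad t_{n+1}=t_n+\ell_n,\qquad x_n=\Gamma(t_n),\qquad\alpha_n=\Lambda(t_n),$$
$$w_n=2\alpha_n\ell_n,\qquad v_n=\sum_{k\ge n}w_k\ell_k.$$
Then $t_n\to\infty$, $\ell_n\to0$ and $\ell_n/2\le\ell_{n+1}\le\ell_n\le\frac12$. In particular, $\alpha_n\to0$ and the cluster set of $(x_n)$ is the unit circle. Also
$$v_n\le w_n\sum_{k\ge n}e^{-(t_k-t_n)}\ell_k\le e^{1/2}w_n\le2w_n.$$

We check the hypothesis of Lemma 5.2. Fix $n$ and $l\ne n+1$, and write $\tau=t_l-t_{n+1}$, $\delta=\|x_l-x_{n+1}\|$ and $c=c(t_n)$. Since $M(t_n)\ell_n\le1$, we have $\alpha_n-\alpha_{n+1}\ge\alpha_nM(t_n)\ell_n/2$. The identity in (2) gives
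$$m_n(x_l)\le v_{n+1}-w_n\Big\langle\frac{s_n}{\ell_n},x_l-x_{n+1}\Big\rangle-\frac{3K}{2c^2}w_n\delta^2.\tag{21}$$

If $|\tau|\ge1$, then $\delta\ge c$ by (20). Since $\|s_n\|\le\ell_n$, we get $m_n(x_l)\le w_n(2+\delta-3\delta^2/c^2)\le0<v_l$.

If $|\tau|<1$, then $\delta\ge c|\tau|$ and $|\tau|\ge\ell_n/2$. Taylor's formula gives
$$\Big\|\frac{s_n}{\ell_n}-\Gamma'(t_{n+1})\Big\|\le K|\tau|,\qquad\|x_l-x_{n+1}-\tau\Gamma'(t_{n+1})\|\le\frac K2\tau^2.$$
So the inner product in (21) is at least $\tau-\frac32K\tau^2$. Hence $m_n(x_l)\le v_{n+1}-w_n\tau\le v_l$, where the last inequality holds because $(w_k)$ is nonincreasing.

Lemma 5.2 now provides $f$. It is finite, because $m_n(y)\le v_0+w_0(\|y\|+2)$. It vanishes on the unit circle, because each $m_n$ is continuous and $m_n(x_l)\le v_l\to0$. Adding $(\|y\|^2-4)_+$ makes $f$ coercive and preserves the run and these minimizers.

Finally, let $j+1\le t_n<j+2$. The first $t_k\ge j$ is at most $j+\frac12$, and all later increments are at most $1/(2n_j)$. Thus $n\ge n_j$ and $\alpha_n\ge\Lambda(j+2)\ge\varepsilon_n$. Multiplying $f$ and all weights by one large constant handles the finitely many $n$ with $t_n<1$.

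**Example 5.4 (infinite length when $0=\underline\alpha<\overline\alpha$).** Fix $B\in(0,\infty]$. We construct a run in $\mathbb R^2$ of infinite length with $\underline\alpha=0$, $\overline\alpha=B$ and $0\in S$.

Call $(x_k,\alpha_k,v_k)_{k\le n}$ a *chain* if $0<\|x_k\|\le1$, $\alpha_k,v_k>0$, and $m_k(x_l)\le v_l$ for all $k<n$ and $l\le n$. Associate with it the open set
$$U=\{y:m_k(y)<0\text{ for all }k<n\}.$$
Lowering the last weight preserves the chain and can only enlarge $U$. A new point placed in $U$ with a positive value satisfies the inequalities for all the old $m_k$. We use two ways of extending a chain.

*Jump.* Let $x'\in U$ with $0<\|x'\|\le1$. Let $F\subset U$ be a compact subset of the closed unit disc such that $\|y-x_n\|>\|x'-x_n\|$ on $F$. Lower $\alpha_n$ so that $8\alpha_n\le\min_{l\le n}v_l$, and set $x_{n+1}=x'$ and $\alpha_{n+1}=v_{n+1}=\delta$. On the unit disc,
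$$m_n(y)\le5\delta-\alpha_n\big(\|y-x_n\|^2-\|x'-x_n\|^2\big)\le5\delta+4\alpha_n.$$
For small $\delta>0$ we obtain a chain whose set $U$ still contains $F$.

*Rise to $b>0$.* Suppose that the segment $[0,x_n/2]$ lies in $U$. Lower $\alpha_n$ to $\mu=b/N$, where the integer $N$ is so large that also $\mu\le\min_{l\le n}v_l$. Put $\eta=\|x_n\|/(N+2)$. For $1\le k\le N$, set
$$x_{n+k}=\frac{x_n}{k+1},\qquad\alpha_{n+k}=(k+1)\mu,\qquad v_{n+k}=\mu(\|x_{n+k}\|^2-\eta^2).$$
Since $\alpha_{n+k}x_{n+k}$ is constant, every new minorant equals $\mu(\|y\|^2-\eta^2)$. This is at most $\mu$ at the old points and equals the assigned value at the new ones. We obtain a chain with $0\in U$ and $\alpha_{n+N-1}=b$.

Start with $x_0=\alpha_0=v_0=1$ and proceed in stages $j=1,2,\dots$. Put $b_j=B$ if $B<\infty$, and $b_j=j$ otherwise. At the start of a stage we have $0\in U$. Choose $0<r<\|x_n\|$ so that the closed disc of radius $r$ about $0$ lies in $U$.

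The function $\omega(t)=|1-e^{(-r+\mathrm i)t}|$ is strictly increasing for small $t\ge0$ and satisfies $\omega(t)\ge1-e^{-rt}$. Moreover, $\omega(t)/t\to\sqrt{1+r^2}$ as $t\downarrow0$. So for small $t>0$, the number $\zeta=e^{(-r+\mathrm i)t}$ satisfies
$$|1-\zeta|<\tfrac12,\qquad|1-\zeta|<|1-\zeta^k|\quad(k\ge2),\qquad\frac{r|1-\zeta|}{1-|\zeta|}>1.$$
Let $p_k=r\zeta^kx_n/\|x_n\|$. By the last inequality, the path $p_0,\dots,p_T$ has length at least $1$ for some $T$.

Jump successively to $p_0,\dots,p_T$. For the jump to $p_k$, take $F=\{p_l:k<l\le T\}\cup[0,p_T/2]$. The distance condition holds for $k=0$ because the points of $F$ have norm less than $r$. For $k\ge1$ it follows from the first two inequalities for $\zeta$. In each jump, lower the current weight to at most $b_j/j^2$. End the stage with a rise to $b_j$, whose last weight is lowered in the next stage.

Each weight is modified only once, so the construction defines an infinite sequence to which Lemma 5.2 applies. All $m_k(0)$ are negative, so $0\in S$. Every stage adds length at least $1$, and $\underline\alpha=0$, $\overline\alpha=B$.

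**Example 5.5 (the length bound is sharp).** On $\mathbb R$, let $f(0)=0$, $f(y)=e^{-y}$ for $y\ge4$, and $f=+\infty$ elsewhere. Put $x_0=4$ and $\alpha_n=(x_n-3)^{-2}$, and define $s_n>0$ by $2\alpha_ns_n=e^{-x_n-s_n}$. Then $s_n\le\frac12(x_n-3)^2e^{-x_n}\le1$. The defining equation excludes a finite limit, so $x_n\to\infty$.

For $y\ge4$, inequality (2) follows from the convexity of $e^{-y}$ and from $\alpha_{n+1}<\alpha_n$. For $y=0$, after division by $\alpha_n$, it reads
$$x_n^2-(x_n-\eta)^2\ge s_n^2+2s_n,\qquad\eta=\frac{3s_n}{x_{n+1}-3}\le3.$$
This holds because the left side is at least $\eta x_n\ge3s_n$. We have thus obtained a run with $\operatorname{dist}(x_0,S)=4$ and
$$\sum_{n<N}|s_n|=\sqrt{\alpha_0/\alpha_N}-1\to\infty.$$
The square root in (12) therefore cannot be replaced by a function of smaller order.

**Example 5.6 (the rate is sharp).** The bounds for $f(x_n)$ in Theorem 3.5(iv) use only the first $n$ steps. Fix $n\ge1$ and $\alpha_0,\alpha_n,R>0$, and put
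$$\rho=\frac{\alpha_0-\alpha_n}n,\qquad\alpha_k=\alpha_0-k\rho,\qquad c=\frac{2\alpha_0^2R}{n(\alpha_0+\alpha_n)}.$$
Let $f(y)=c|y|-\rho y^2$ on $[-R,R]$ and $f=+\infty$ elsewhere. Since $c>\max\{0,2\rho R\}$, we have $S=\{0\}$.

The points $x_k=(\alpha_0R-kc/2)/\alpha_k$, $0\le k\le n$, lie in $(0,R]$. They satisfy (1) for $k<n$, with the subgradient $(\rho,c)$. Here $x_0=R$ and $x_n=\alpha_0R/(\alpha_0+\alpha_n)$, so
$$f(x_n)=\frac{\alpha_0^2R^2}{n(\alpha_0+\alpha_n)}.$$
Thus (14) is attained for every arithmetic progression of positive weights. Letting $\alpha_n\downarrow0$ shows that the constant in the general bound $\alpha_0R^2/n$ is optimal too.
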